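# Convergence of Iterative Graph Similarity, Uniformly in the Weighting Parameter, for Molecular Graphs without a Common Cover

Claude

*Autonomous unpublished manuscript*

The molecular similarity measure of Rupp, Proschak, and Schneider is computed by an iteration whose convergence guarantee degenerates as the weighting parameter α tends to 1. We prove a guarantee that is uniform on the closed interval 0 ≤ α ≤ 1. It applies to connected graphs without a common cover, for edge kernels that equal 1 on equal labels and are bounded away from 1 otherwise. For graphs with at most n atoms and at most c rings, c fixed, O(n^{c+C} log(1/ε)) iterations reduce the error by a factor ε, where C is an absolute constant. No uniform bound holds for graphs with a common cover. For every fixed c ≥ 2, some pairs without one need Ω(n^c) iterations. We also show that for α near 1 the measure is positive definite on finite data sets with no common covers (for normalized vertex kernels), but is not positive semidefinite in general.

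## 1. INTRODUCTION

Two atoms can be called similar when their neighbors can be matched into similar pairs. Rupp, Proschak, and Schneider[1] turned this principle into a fixed point equation on two molecular graphs, with a parameter α weighting the recursive part. Their main theorem states that for 0 < α < 1 the equation has a unique solution and that iteration converges to it. Their bound on the number of iterations grows at least like 1/(1−α). The regime α → 1 is nevertheless of special interest, because it is where their Gram matrices were observed to be positive semidefinite.

The equation is the Bellman equation of a Markov decision process, and closely related equations define distances between Markov chains.[2−4] Such equations can be solved in polynomial time by linear programming.[2] The guarantees for the iterative and strongly polynomial methods of refs 3−6 depend on 1/(1−α). Nikolić[7] proved that an undiscounted neighbor matching iteration converges from the all-ones start, but gave no rate. For processes that terminate under every policy, it is classical that the rate is governed by the largest expected lifetime.[8] The general estimate of that lifetime is exponential in the number of states.

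Here the lifetime is the time for which two coupled random walks can keep seeing the same degrees and bond types. Reversible couplings of such walks were studied by Xiang, McGoff, and Nobel,[9] but the couplings arising from optimal assignments need not be reversible. For a single ring, the question is related to distinguishing periodic sceneries by a random walk, where qualitative results are known.[10]

We bound the lifetime by a polynomial in the number of atoms, whose degree is the number of rings plus an absolute constant. We know of no earlier polynomial bound for this iteration that is independent of α, even for trees. The bound is proved in section 2. Section 3 shows that the degree is optimal up to the additive constant and treats positive semidefiniteness. We conclude in section 4.

## 2. METHOD

**2.1. Iterative Similarity and Common Covers.** Let G = (V,E) and G′ = (V′,E′) be connected simple graphs with labeled edges, each with at least 2 and at most n vertices. The number of rings of G is c = |E| − |V| + 1, and c′ is defined likewise. We assume c ≤ c′.

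The vertex kernel k_v takes arbitrary values in [0,1]. The edge kernel k_e equals 1 on equal labels and lies in [0, 1−η] on different labels, where 0 < η ≤ 1. [Both edge kernels tested in ref 1 satisfy this with η = 1. For the constant kernel, all labels are regarded as equal.]

For each pair (u,v) ∈ V×V′, choose an injective assignment of the edges at the vertex of smaller degree to the edges at the other vertex. These choices define a matrix P indexed by pairs. If uu₁ and vv₁ are assigned to each other, the entry in row (u,v) and column (u₁,v₁) is k_e(uu₁,vv₁)/max(deg u, deg v). All other entries are zero. With the componentwise maximum Tx = max_P Px, we study

$$x^{(k)}=f+\alpha Tx^{(k-1)}. \tag{1}$$

The iteration of ref 1 is the case f = (1−α)k_v.

A *common cover* is a connected graph that maps to both G and G′ by homomorphisms which preserve edge labels and are bijective on each neighborhood. It exists exactly when the universal covering trees are isomorphic, which color refinement decides.[11] For two trees, this means that they are isomorphic as edge-labeled graphs.

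We use the following standard criterion.[11]

(∗) *Suppose that an equivalence relation on V ⊔ V′ has a class meeting both graphs. Suppose that for any two equivalent vertices some bijection between their outgoing edges preserves the labels and the classes of the heads. Then a common cover exists.*

Indeed, an isomorphism of the covering trees is built outward from two equivalent roots. At each stage, the two edges leading back have equal labels and equivalent heads, so the bijection may be taken to match them. The same construction works with vertex labels, and with labeled paths in place of edges.

**2.2. Uniform Convergence.** All norms are maximum norms. Constants implied by O(·) in section 2 are absolute.

**Theorem 1.** *There is an absolute constant C with the following property. Let G, G′, and k_e be as in section 2.1, assume that G and G′ have no common cover, and put (with 0⁰ = 1)*

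$$K=\left\lceil \eta^{-1}(120cc')^{5c}\,n^{c+C}\right\rceil .$$

*Then for every 0 ≤ α ≤ 1 and every f ≥ 0, the equation x = f + αTx has a unique solution x\*. It satisfies ‖x\*‖ ≤ K‖f‖, and from any start eq 1 satisfies*

$$\|x^{(k)}-x^*\|\le \alpha^k\,2^{-\lfloor k/K\rfloor}\,\|x^{(0)}-x^*\|. \tag{2}$$

The theorem of ref 1 gives the factor α^k alone. By eq 2, K⌈log₂(1/ε)⌉ iterations reduce the error by a factor ε for all α simultaneously.

*Proof.* Fix P. Call a pair *good* if its degrees agree and all assigned edges have equal labels. Call it *bad* otherwise. The assigned pairs (e,e′) of directed edges leaving a good pair are its *moves*.

Let Z = (X,Y) be the Markov chain that takes a uniformly random move at each step, until the first time τ at which it is at a bad pair. Up to τ, both X and Y are simple random walks with respect to the joint history. Let t = max_z E_z τ. Sections 2.3−2.5 prove

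$$t\le (120cc')^{5c}\,n^{c+O(1)}. \tag{3}$$

The deduction from eq 3 follows the classical argument for terminating processes.[8] A bad row of P has sum at most 1 − η/n. The killed chain with matrix P therefore visits bad pairs at most n/η times in expectation, and

$$w_P:=\sum_{j\ge0}P^j\mathbf 1\le (t+1)\,n\,\eta^{-1}\mathbf 1\le (K/2)\mathbf 1$$

for a suitable C.

Choose w = w_P with the largest sum of entries, and choose P′ with P′w = Tw. Then **1** + P′w ≥ w, and iterating gives w_{P′} ≥ **1** + P′w ≥ w. Maximality forces w = **1** + Tw. Since T^k**1** ≤ **1**, induction gives w ≥ (k+1)T^k**1**. Hence T^K**1** ≤ ½**1**.

The map T is monotone and positively homogeneous, and |Tx − Ty| ≤ T|x − y| componentwise. So k steps of eq 1 have Lipschitz constant at most α^k 2^{−⌊k/K⌋}. Banach's theorem gives x\* and eq 2. The iterates started at 0 stay between 0 and ‖f‖w, which bounds x\*. ∎

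Three facts are used in proving eq 3.

- The quantity t is finite. Otherwise some nonempty set of good pairs would be closed under moves, and the equivalence relation it generates would satisfy (∗).
- Simple random walk on either graph has expected hitting and return times at most n³. On a tree, a walk started at a neighbor of u reaches a given vertex on its side of u before u with probability at least 1/n.[12]
- We may *enlarge* the bad set. Suppose that a set of good pairs is visited at most M times in expectation, from any start. Declaring these pairs bad replaces t by some t′ with t ≤ (M+1)(t′+1). We do this at most three times, always with M = n^{O(1)}, so it suffices to prove eq 3 afterward.

**2.3. Side Chains and Acyclic Molecules.** Put m = |E| and γ = (1−c)/m, and define γ′ likewise. The *core* of a graph with a ring is what remains after repeatedly deleting leaves. We label each core vertex with the isomorphism type of the rooted tree attached to it.

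**Lemma 1.** *If γ ≠ γ′ or c = 0, then t = n^{O(1)}. Otherwise, at the cost of a factor n^{O(1)}, the chain may be replaced by a chain of the same kind on the two cores, whose good pairs also have equal vertex labels.*

*Proof.* Choose h on V with

$$\sum_{v:\,uv\in E}\bigl(h(u)-h(v)\bigr)=2-(1+\gamma)\deg u. \tag{4}$$

This is possible because the right side sums to zero. Choose h′ on V′ likewise. The *slope* of a directed edge is the increase of h, or h′, along it. The slopes define an acyclic flow of total strength at most 2n, so they are at most 2n in absolute value.

Thus D = h(X) − h′(Y) stays in an interval of length 4n². By eq 4, its drift at good pairs is γ − γ′. If γ ≠ γ′, then |γ − γ′| ≥ n⁻⁴, and optional stopping gives t ≤ 4n⁶.

Now let γ = γ′, and put δ = n⁻². Then D is a martingale with total expected quadratic variation at most 16n⁴. Pairs having a move that changes D by at least δ are therefore visited at most 16n⁵/δ² times in expectation. Declare them bad. The two slopes of every remaining move differ by less than δ.

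Write ē for the reverse of e. Call a move (e,e′) between good pairs *reversible* if (ē,ē′) is also a move. Considering the edges assigned to ē and to ē′ gives:

(†) *If a move between good pairs is not reversible, then in each graph some other edge leaving the head has slope less than 2δ away from that of the reversed edge.*

Call a directed edge *downward* if it is a bridge whose head side is a tree. If the whole graph is a tree, require also that this side has fewer than half of the vertices. Summing eq 4 over the s vertices of the head side shows that the slope is

$$1-\gamma(2s-1)\ge 1/m\ge 2\delta .$$

At the head, every outgoing edge except the reverse is again downward. By (†), a move between good pairs that is downward in either graph is reversible.

Suppose that a sequence of moves, all downward in G, leads from z to a bad pair. After the first of these moves, Z is determined by X until it stops or returns to z. So it stops before returning with probability at least n⁻², and z is visited at most n² times in expectation. Declare all such z bad, together with the corresponding pairs for G′.

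Let (e,e′) be a remaining move with e downward. All subsequent downward moves are reversible, so they match the nonbacktracking walks beginning with e bijectively to those beginning with e′. There are finitely many such walks. Hence e′ is a bridge leading into an isomorphic labeled tree. It is downward, since in the acyclic case γ = γ′ implies |V| = |V′|. The same holds with the graphs exchanged.

Let c = 0, so that both graphs are trees. At a centroid u of G, at most one outgoing edge is not downward, and such an edge divides G into equal halves. Suppose that (u,v) is good. If all edges at u were downward, the trees would be isomorphic. They would also be isomorphic if the exceptional move led to a good pair, because both halves would then match. So each visit of X to u is followed by stopping with probability at least 1/n, and t = n^{O(1)}.

Let c ≥ 1. Core vertices are exactly those with at least two outgoing edges that are not downward. Good pairs therefore match core vertices to core vertices with the same label, and core edges to core edges. The chain reaches the cores, or stops, within expected time n³. An excursion into a side chain returns to the pair where it began, unless the chain stops. The expected wait for the next core move is n^{O(1)}. ∎

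From now on γ = γ′, and we work on the labeled cores. They have no common cover.

**2.4. Molecules with One Ring.** We first need an estimate for exit times.

**Lemma 2.** *Let σ and σ′ be the exit times of simple random walks, started at 0, from (−a,b) and (−a′,b′). Here a, b, a′, b′ are positive integers with {a,b} ≠ {a′,b′}. Under every coupling, Pr(σ ≠ σ′) ≥ (a+b)^{−B}, where B is an absolute constant.*

*Proof.* Put r = a + b and r′ = a′ + b′. We use the standard formulas

$$E\sigma=ab,\qquad \operatorname{Var}\sigma=ab(a^2+b^2-2)/3,\qquad E\sigma^4=O(r^8).$$

The first two moments determine {a,b} and are multiples of 1/3. So one of them differs by at least 1/3 between σ and σ′. The Cauchy−Schwarz inequality gives Pr(σ ≠ σ′) = Ω(max(r,r′)⁻⁸). As r ≥ 2, this suffices when r′ ≤ Mr⁴, for any absolute constant M.

Otherwise put y = ⌊Mr⁴/2⌋. One end of the second interval is at distance at least y, so gambler's ruin gives Pr(σ′ ≥ y) ≥ 1/(y+1). For large M, Pr(σ ≥ y) ≤ Eσ²/y² ≤ 1/(4y). Hence Pr(σ ≠ σ′) ≥ 1/(4y). ∎

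The next proof repeatedly compresses runs of repeated blocks, an idea familiar from string recompression.[13] The losses at successive levels telescope.

**Lemma 3.** *If c = 1, then t = n^{O(1)}.*

*Proof.* Here γ′ = γ = 0, so both cores are cycles. Lift them to labeled copies of ℤ. These two lines have periods at most n and are not isomorphic. At each good pair of ℤ², the moves are ±(1,1) or ±(1,−1).

Fix a start o and a box of radius Mn² around it, where M is a large absolute constant. Let q(z) be the probability of reaching a bad pair from z before leaving the box. The expected time spent in the box is O(n⁴), so it suffices to prove q(o) ≥ n^{−O(1)}.

We have q ≥ 0 everywhere and q = 1 at bad pairs. Also, q is affine on any diagonal segment whose interior pairs are good and have their moves along it. [The induction below has at most log₂ n steps, each looking a distance O(n) away. Its conclusions are used within distance O(n²) of o. So the boundary of the box is never met.]

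*Levels.* We construct periodic sets A₀ ⊃ A₁ ⊃ ⋯ on both lines, beginning with all vertices. Given A_j, we use the following terms.

- A *letter* is the directed labeled path between two consecutive points of A_j.
- A point of A_j is *folded* if the two letters leaving it are equal.
- A *run* is the interval between consecutive unfolded points of A_j.
- The *type* of a folded point is the unordered pair of the numbers of letters between it and the two ends of its run. All unfolded points have one further type.

Let A_{j+1} consist of the points of type {i,i}, for all i. Stop at the first j such that, on some line, all points of A_j are folded or A_{j+1} is empty. Each level at least halves the number of points per period, so 2^j ≤ n.

A move d at a good pair z ∈ A_j² enters two letters. Call it *clean* if these letters are equal and all pairs on the diagonal strictly inside them are good with moves ±d. Otherwise call it *faulty*. Put κ_j = 2^{−(B+2)j}. We prove:

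(H_j) *If d is faulty at z, and λ is the length of the shorter of its two letters, then there is 0 ≤ i ≤ λ such that z, …, z+(i−1)d are good with moves ±d and q(z+id) ≥ κ_j λ^{−B}.*

We call z + id a *witness*. Statement H₀ holds because a faulty move at level 0 leads to a bad pair.

*Three Consequences of H_j.* Let z ∈ A_j² be good.

(a) If both moves are faulty, and each enters a letter of length at most λ, then q(z) ≥ κ_j λ^{−B}. This follows by interpolating between the two witnesses.

(b) If one coordinate is folded, with letters of length λ, and some move is faulty, then q(z) ≥ ½κ_j λ^{−B}. Indeed, if (a) does not apply, the other move is clean and has length λ, and we interpolate between its end and the witness. Note that some move is faulty whenever exactly one coordinate is folded.

(c) Suppose that both lines have unfolded points. If the types at z differ, and one coordinate is folded in a run of length Λ, then q(z) ≥ ½κ_j Λ^{−B}.

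To prove (c), write Λ = rλ, where the run has r letters of length λ. By (b), we may assume that both coordinates are folded. Observe the chain at successive distinct pairs of A_j². Stop at the first pair that is bad, has a faulty move, or has an unfolded coordinate. Until then, both coordinates perform simple random walks, with one step per letter. Continue these walks independently afterward. By Lemma 2, their exit times from their runs differ with probability at least r^{−B}. In that event some coordinate of the stopping pair is folded, so q ≥ ½κ_j λ^{−B} there by (b). This proves (c).

*Induction Step.* Let d be faulty at level j+1 at z₀. Say that the shorter letter lies on the first line and has length λ. Every run of level j that shares an edge with this letter has at least half of its length inside it. So all these runs have length at most Λ = 2λ.

Follow d through the pairs z_s = (u_s,v_s) of A_j², using clean moves of level j. At each z_s, take the first case that applies.

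1. *The pair z_s is bad.* It is a witness.
2. *The types differ.* If u_s is folded, use (c). Otherwise s ≥ 1 and v_s is folded, and we use (b) with the letter just crossed.
3. *We have s ≥ 1 and z_s ∈ A_{j+1}².* Then d was clean at level j+1, a contradiction.
4. *The moves at z_s are ±d.* If d is faulty, use H_j. If it is clean, continue to z_{s+1}.
5. *The moves are on the other diagonal, and both points are unfolded.* Each move compares the reverse of the letter just crossed with a different letter. Use (a).
6. *The moves are on the other diagonal, and both points are folded.* If a move is faulty, use (b). Otherwise q(z_s) ≥ ½q(u_{s+1},v_{s−1}), where u_{s+1} is the next point of A_j. Since u_s is not the midpoint of its run, the type of u_{s+1} differs from that of u_{s−1}, which equals that of v_{s−1}. So (u_{s+1},v_{s−1}) is bad, or (c) or (b) applies to it as in case 2.

We thus find a witness within distance λ, of value at least ¼κ_j Λ^{−B} = κ_{j+1}λ^{−B}. This proves H_{j+1}.

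*The Last Level.* Let j be the last level, and put θ = ¼n^{−2B−2}. Letters and finite runs have length at most n. So the bounds in (a)−(c), and those in cases 1−6 with Λ = n, are all at least θ.

Continue X and Y independently after τ. With probability at least ½, within 6n² steps X hits A_j and afterward both walks cover a full period. We claim that in this event the chain visits a pair with q ≥ θ/(2n²). Optional stopping then gives q(o) ≥ θ/(4n²), as required.

Suppose that it visits no such pair, and let z be the pair at which X first hits A_j. Applying (c) at levels 0, …, j−1 in turn shows z ∈ A_j².

If all points of A_j on one line are folded, then by (b) all moves subsequently met at pairs of A_j² are clean. Both lines then consist of one and the same letter, repeated by reflection. They are isomorphic, a contradiction.

Otherwise A_{j+1} is empty on one line, and the types at z agree by (c). Follow a move from z as in the induction step, with Λ = n. Case 3 cannot occur. Clean moves cannot continue for a common period of the two lines, so there is a witness of value at least θ within distance n² + n. Interpolating between this witness and the pair one step behind z gives q(z) ≥ θ/(2n²), again a contradiction. ∎

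**2.5. Molecules with Several Rings.** Let c ≥ 2, so that γ = γ′ < 0. Degrees now refer to the cores.

A *branch vertex* has degree at least 3. An *ear* is a path, possibly closed, between branch vertices, whose interior vertices have degree 2. The *nodes* are the branch vertices and the midpoints of ears of even length. They cut the ears into *links*. Since

$$\sum_u(\deg u-2)=2c-2, \tag{5}$$

the core of G has at most 2c − 2 branch vertices and 3c − 3 ears. It therefore has at most 5c nodes and 12c directed links.

**Lemma 4.** *After one more enlargement, the chain started at a good pair of branch vertices has the following property. Each move at a reachable good pair of nodes enters two links with equal lengths, edge labels, and interior vertex labels. All pairs on the diagonal inside these links are good and have their moves along it.*

*Proof.* Let g₀, g₁, … be the successive slopes along an ear. Sum eq 4 over an interior vertex and its attached tree, s vertices in all. This gives g_{i−1} − g_i = 2s|γ| ≥ 4δ. The two slopes leaving that vertex differ by |g_{i−1} + g_i|, which is less than 2δ for at most one i.

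Follow a move from a good branch pair into two ears. By (†), the chain changes diagonals at no more than one interior pair. Until it stops or next meets a branch pair, it therefore moves on one segment, or on two segments forming a T.

If it can stop before meeting a branch pair, it does so with probability at least n⁻³, counting the first move. The starting pair is then visited at most n³ times in expectation. Declare all such starting pairs bad.

In the remaining cases every free end of a segment is a branch pair, since a pair with just one branch vertex is bad. A single segment therefore traverses two ears of equal length. In a T, each end of the crossbar is reached by both coordinates simultaneously. So the turning pair consists of the midpoints of two ears of equal length. In both cases the assertion follows. ∎

**Lemma 5.** *Equation 3 holds for c ≥ 2.*

*Proof.* The chain stops or reaches a good branch pair within expected time n³. So fix a good branch pair as the start.

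For a pair z of nodes, let μ(z) be the expected number of visits to z before τ, divided by the degree of its first coordinate. If μ(z) > 0, then z is reachable and good. We regard its moves as pairs of directed links. By Lemma 4 and gambler's ruin, a move of length L at z is completely traversed μ(z)/L times in expectation. There are at most N = 60cc′ such moves in total.

For each node v of G′, the expected number of visits of Y to v before τ is at least Eτ/n³ − 1. By Lemma 4, X is at a node at these times. So some pair (u,v) has

$$\mu(u,v)\ge\mu_0:=(E\tau/n^3-1)/N .$$

We may assume μ₀ > 0.

*A Merging Process.* Start an ordered list S with one such pair for each node v of G′. Let ∼ be the equivalence relation generated by S on the nodes of both graphs. It has at most 5c classes.

A *defect* is a move at a pair of S whose two heads are inequivalent. Composing moves gives bijections between the links leaving equivalent nodes. By (∗), a defect therefore always exists.

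Select a defect of minimum length L, breaking ties in favor of the earliest pair of S. Let z be its pair and (u,v) its heads. If μ(z) < 2n, halt.

Otherwise let ℓ be the least integer such that u and v are connected by a sequence of equivalences and links of length at most ℓ. Then 1 ≤ ℓ ≤ L. Let U be the set of node pairs reachable from (u,v) by moves shorter than ℓ. By the minimality of ℓ, no pair of U consists of equivalent nodes. In particular z ∉ U.

Each traversal of the defect enters U, and each exit from U uses a move of length at least ℓ. Hence

$$\mu(z)/L\le 1+N\max_U\mu/\ell .$$

So some z⁺ ∈ U satisfies

$$\mu(z^+)\ge\frac{\ell}{2NL}\,\mu(z). \tag{6}$$

Append z⁺ to S, call z its *parent*, and repeat. Each round merges two classes, so the process halts.

Trace parents back from the pair at which it halts. This gives pairs z₀, …, z_r with r ≤ 5c, μ(z₀) ≥ μ₀, and μ(z_r) < 2n. Let (e_i,e′_i), L_i, and ℓ_i belong to the round that appended z_i, which we call step i. We will prove

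$$\prod_{i=1}^r L_i/\ell_i\le n^c. \tag{7}$$

Equations 6 and 7 give μ₀ < 2n(2N)^{5c}n^c, which is eq 3.

*Counting at One Scale.* Fix a real s with 1 < s ≤ n. Call a link *short* if its length is less than s, and *long* otherwise. Call step i long if L_i ≥ s, and *costly* if ℓ_i < s ≤ L_i. It suffices to show that at most c steps are costly, since integration against ds/s then gives eq 7.

A *cluster* is a component of the multigraph formed by the nodes and short links. For a cluster F of G, put

$$\chi(F)=\tfrac12\sum_{u\in F}(\deg u-2).$$

By eq 5, these nonnegative numbers sum to c − 1. Let p be the number of long directed links with tail in F. Then χ(F) = p/2 − 1 if F is a tree, and χ(F) ≥ p/2 otherwise.

Let i be a costly step that is not the last long step, and let j be the next long step. Let F and F′ be the clusters containing the heads of e_i and e′_i. Charge i to F. We show that F receives at most χ(F) charges.

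When a long defect is selected, there is no short defect. Equivalent nodes then have equally many short links into each class. Consequently, the set of nodes equivalent to nodes of F is closed under short links. Since ℓ_i < s, this set already contains F′ when defect i is selected. Moreover z_i, …, z_{j−1} all lie in F×F′, because they are reached from the heads of defect i by short moves.

*Case 1: F Is a Tree.* When defects i and j are selected, ∼ induces equitable partitions of F. That is, the nodes of a class have equally many neighbors in each class. The second partition is strictly coarser, because appending z_i merges two classes that meet F.

We claim that the number of classes of leaves decreases. Consider the functions that are constant on the finer classes and sum to zero on each coarser class. They form a nonzero space invariant under the adjacency matrix of F, so this space contains an eigenvector. A class containing a leaf consists of leaves. If the leaf classes were unchanged, the eigenvector would therefore vanish on all leaves. Applying the eigenvalue equation from the leaves toward a root would make it vanish everywhere. This proves the claim.

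The two links at a midpoint have equal length. Each leaf of F is therefore a branch vertex and has at least two long links. So F has at most p/2 leaves and receives at most p/2 − 1 = χ(F) charges. A cluster with a single node receives none.

*Case 2: F Is Not a Tree.* Alongside the process, generate an equivalence relation ≡ on directed links by two rules.

1. When a pair enters S, put e ≡ e′ for each of its moves (e,e′).
2. Just before z_i enters S, for 1 ≤ i ≤ r, put ē_i ≡ ē′_i.

Related links have equal length. Count the ≡-classes that contain a long link with tail in F. This count is at most p and never increases. By rule 1, it includes the class of every long link whose tail is equivalent to a node of F. We show that a charged step i lowers the count twice.

First, consider the moment when defect i is selected. Every existing generator of ≡ of length L_i has equivalent tails. For rule 1 this is immediate. For rule 2 it follows from the tie-breaking: a move of length L_i at an earlier pair cannot still be a defect. The tails of ē_i and ē′_i are inequivalent and lie in F and F′. So rule 2 merges two counted classes.

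Second, consider the generators of length L_j that exist just before rule 1 is applied to z_{j−1}. At the time when defect j is selected, all of them have equivalent heads. For rule 2 this is immediate, and for rule 1 it follows from the tie-breaking. The heads of e_j and e′_j are inequivalent at that time. So these two links were unrelated before z_{j−1} entered S. Their tails lie in F and F′, so rule 1 merges two counted classes.

Different charged steps give different merges. Thus F receives at most p/2 ≤ χ(F) charges.

There are at most c − 1 charges in total, hence at most c costly steps. This proves eq 7. ∎

Lemmas 1, 3, and 5 establish eq 3 and complete the proof of Theorem 1.

## 3. EXAMPLES AND CONSEQUENCES

Throughout this section f = (1−α)k_v, as in ref 1.

**3.1. Sharpness.** Both the condition on covers and the term c in the exponent are necessary.

**Theorem 2.** *(i) Suppose that G and G′ have a common cover. For α = 1 the solution is not unique. For α < 1 and x⁽⁰⁾ = 2·**1**, the error after k steps is at least 2α^k − 1.*

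*(ii) For all integers c, L ≥ 2 there are two connected graphs without a common cover, each with maximum degree 3, c rings, (c−1)(2L+1) + 9 vertices, and a single edge label, with the following property. For α sufficiently close to 1 and x⁽⁰⁾ = **1**, the error exceeds 1/3 for all k ≤ L^c/2.*

*Proof.* (i) Consider the pairs whose rooted covering trees are isomorphic. Each has a label-preserving bijective assignment leading to pairs of the same kind. So T^k**1** equals 1 at these pairs. The decreasing limit of T^k**1** is therefore a nonzero solution for α = 1, and 0 is another solution. For α < 1, use x^{(k)} ≥ 2α^k T^k**1** and x\* ≤ **1**.

(ii) The construction uses a twist in the style of Cai, Fürer, and Immerman.[14] Put R = (c−1)L and build G from the following parts:

- two paths a₀…a_R and b₀…b_R, called rails;
- for 1 ≤ i ≤ c−1, a rung vertex adjacent to a_{iL} and b_{iL};
- a pendant path of length 1 at a_R, and one of length 2 at b_R;
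- two triangles a₀y₁y₂ and b₀w₁w₂.

Obtain G′ by replacing the edges y₁y₂ and w₁w₂ with y₁w₂ and w₁y₂.

Each graph has exactly one leaf adjacent to a vertex of degree 3. The greatest distance from this leaf is R + 4 in G and R + 3 in G′. Covering maps preserve the distance to the nearest such leaf, so there is no common cover.

Consider *equal* pairs (v,v), and *mirror* pairs, whose coordinates differ by exchanging a with b or y with w. Assign neighbors by the identity at equal pairs and by the exchange at mirror pairs, matching the replaced edges with their replacements. The chain stays on good pairs of these two kinds until it reaches (a_R,b_R) or (b_R,a_R).

An equal pair becomes a mirror pair only on a replaced edge, and every visit to a rung vertex restores equality. Starting from an equal pair, the chain can therefore stop only after X has traversed an entire rail without leaving it.

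Let φ be the function on a rail that equals L^i at position iL and is affine in between. Put φ = 0 at the rung vertices. At an interior position iL, the three neighboring values are at most 2L^i, L^i, and 0. So φ is superharmonic inside the rail. As φ ≤ 2 at position 1, a traversal beginning there succeeds with probability at most 2L^{1−c}.

Start at an equal pair with X stationary. At any given time, X steps from position 0 to position 1 of a rail with probability 1/|E| ≤ 1/(2L). The probability of stopping within k steps is thus at most kL^{−c}. Hence ‖T^k**1**‖ ≥ 1 − kL^{−c}.

Finally, x^{(k)} ≥ α^k T^k**1**, while ‖x\*‖ ≤ (1−α)K by Theorem 1. ∎

For fixed c ≥ 2, part (ii) gives the lower bound Ω(n^c). For L = 2 it gives 2^{Ω(n)}, so bounded degree alone does not yield a polynomial bound.

**3.2. Positive Semidefiniteness.** The similarity k_a(G,G′) is the largest sum of entries of x\* over injective assignments of the smaller vertex set to the larger one.[1,15] Optimal assignments need not give positive semidefinite functions.[16] On empirical grounds, ref 1 suggests that k_a is positive semidefinite as α → 1.

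**Corollary 1.** *(i) Consider M graphs as in section 2.1, no two of which have a common cover, and assume k_v(v,v) = 1 for all v. Let K be the largest constant of Theorem 1 over their pairs. The Gram matrix of k_a is positive definite whenever α < 1 and (1−α)K(M−1) < 1.*

*(ii) With the Dirac vertex kernel, there are six labeled paths whose Gram matrix is indefinite for all α < 1 sufficiently close to 1.*

*Proof.* (i) A graph with vertex set V has diagonal entry |V|. By Theorem 1, every other entry in its row is at most (1−α)K|V|. The matrix is therefore strictly diagonally dominant.

(ii) Take the singly bonded chains CCNN, NCNC, CCNC, NCNN, CCCN, and CNNN. For two paths on four vertices, the only possible closed classes of P with row sums 1 are the two isomorphisms of the underlying paths. Each has stationary weights (1,2,2,1)/6. Let ρ be the larger of the two corresponding weighted averages of k_v.

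The solution x\* is the maximum of (1−α)(I−αP)⁻¹k_v over finitely many P. As α → 1, each of its entries therefore has a limit at most ρ, with equality along the better isomorphism. So k_a tends to 4ρ, and the Gram matrix tends to

$$\frac23\begin{pmatrix}6&4&5&5&4&4\\4&6&5&5&4&4\\5&5&6&4&3&3\\5&5&4&6&3&3\\4&4&3&3&6&2\\4&4&3&3&2&6\end{pmatrix}.$$

Its quadratic form at (2,2,−1,−1,−1,−1) equals −8/3. ∎

## 4. CONCLUSIONS

For connected graphs and the edge kernels of section 2.1, the similarity iteration converges uniformly in α exactly when the graphs have no common cover. For such pairs with a fixed number c ≥ 2 of rings, the worst-case number of iterations needed to halve the error lies between Ω(n^c) and O(n^{c+C}).

For pairs without a common cover, Theorem 1 with f = k_v and α = 1 also gives a well-posed equation that retains the vertex comparisons. A reformulation with this property was proposed as further work in ref 1.

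The constant C produced by our proof is large, and we have not optimized it. The result describes the growth of the iteration count and is not a practical stopping rule. The exact exponent remains open, as does the question of how the bound behaves when c is replaced by the number of rings in the largest ring system.

## REFERENCES AND NOTES

(1) Rupp, M.; Proschak, E.; Schneider, G. Kernel approach to molecular similarity based on iterative graph similarity. *J. Chem. Inf. Model.* **2007**, *47*, 2280−2286.

(2) Chen, D.; van Breugel, F.; Worrell, J. On the complexity of computing probabilistic bisimilarity. Proceedings of FoSSaCS 2012; pp 437−451.

(3) Brugère, T.; Wan, Z.; Wang, Y. Distances for Markov chains, and their differentiation. arXiv:2302.08621.

(4) Calo, S.; Jonsson, A.; Neu, G.; Schwartz, L.; Segovia-Aguas, J. Bisimulation metrics are optimal transport distances, and can be computed efficiently. arXiv:2406.04056.

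(5) Ye, Y. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Math. Oper. Res.* **2011**, *36*, 593−603.

(6) Graur, A.; Sidford, A.; Tu, T.-W. Randomization for faster exact optimization of discounted Markov decision processes. arXiv:2606.05110.

(7) Nikolić, M. Measuring similarity of graphs and their nodes by neighbor matching. arXiv:1009.5290.

(8) Veinott, A. F. Discrete dynamic programming with sensitive discount optimality criteria. *Ann. Math. Statist.* **1969**, *40*, 1635−1660. Bertsekas, D. P.; Tsitsiklis, J. N. An analysis of stochastic shortest path problems. *Math. Oper. Res.* **1991**, *16*, 580−595.

(9) Xiang, Y.; McGoff, K.; Nobel, A. B. Graph disjointness with applications to reversible Markov chains. arXiv:2603.02563.

(10) Howard, C. D. Detecting defects in periodic scenery by random walks on Z. *Random Struct. Algorithms* **1996**, *8*, 59−74. Dekking, F. M.; Liardet, P. On random walks in random scenery. arXiv:math/0608218.

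(11) Angluin, D. Local and global properties in networks of processors. Proceedings of STOC 1980; pp 82−93. Leighton, F. T. Finite common coverings of graphs. *J. Combin. Theory Ser. B* **1982**, *33*, 231−238.

(12) Lyons, R.; Peres, Y. *Probability on Trees and Networks*; Cambridge University Press: New York, 2016.

(13) Jeż, A. Recompression: a simple and powerful technique for word equations. *J. ACM* **2016**, *63*, article 4.

(14) Cai, J.-Y.; Fürer, M.; Immerman, N. An optimal lower bound on the number of variables for graph identification. *Combinatorica* **1992**, *12*, 389−410.

(15) Fröhlich, H.; Wegner, J.; Sieker, F.; Zell, A. Optimal assignment kernels for attributed molecular graphs. Proceedings of ICML 2005; pp 225−232.

(16) Vert, J.-P. The optimal assignment kernel is not positive definite. arXiv:0801.4061.
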